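\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MS}{\mathtt{MS}}
\newcommand{\SL}{\mathtt{SL}}
\newcommand{\Rs}{\mathtt{R}^{\star}}
\newcommand{\Ms}{\mathtt{M}^{\star}}

\title{Optimal Regret for Online Learning with Set-valued Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

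\begin{document}
\maketitle

\begin{abstract}
\noindent We study online learning in which the learner predicts one label and is then shown the set of all correct labels. Raman, Subedi and Tewari characterized learnability in this model by the Measure Shattering dimension $\MS_\gamma$. We prove that the minimax agnostic regret over $T$ rounds is at most a universal constant times
\[
\int_0^1 \min\Big\{T,\ \sqrt{T\,\MS_\gamma/\gamma}\Big\}\,d\gamma ,
\]
and that this bound is optimal, up to a universal constant, for every growth profile of the dimension and every $T$. It removes the logarithmic factor from the previous bound, improves its exponent whenever the dimension grows polynomially in $1/\gamma$, and extends to all bounded losses. We also show that any learner making at most $M$ expected mistakes in the realizable setting can be converted into one with regret $O(\sqrt{ML^\star}+M)$, where $L^\star$ is the loss of the best hypothesis. Finally, we determine the optimal realizable rate for every profile, which refutes a previously stated multi-scale bound, and we obtain the exact order of the regret in online multilabel ranking and interval learning.
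\end{abstract}

\section{Introduction}

Online classification is a game of $T$ rounds. In round $t$ the learner sees an instance $x_t\in\X$, predicts a label $\hat y_t\in\Y$, and is told the correct answer. Its regret is the amount by which its expected number of mistakes exceeds that of the best hypothesis in a class $\Hc\subseteq\Y^\X$. When each instance has one correct label, the optimal regret is now known to be $\Theta(\sqrt{dT})$ for $T\ge d$, where $d$ is the Littlestone dimension of $\Hc$ \citep{alon21,ab26}.

Many tasks have more than one correct answer. Several rankings may agree with the same relevance scores, and a measurement may only determine an interval. \citet{rst24} modeled such tasks by letting the adversary reveal a set $S_t\subseteq\Y$ and charging the learner when $\hat y_t\notin S_t$. They proved that $\Hc$ is learnable exactly when its Measure Shattering dimension $\MS_\gamma(\Hc)$ is finite at all scales $\gamma>0$, and they bounded the minimax regret by
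\begin{equation}\label{eq:old}
\inf_{\gamma\in(0,1]}\Big\{\MS_\gamma(\Hc)+\gamma T+\sqrt{2\,\MS_\gamma(\Hc)\,T\ln T}\Big\}.
\end{equation}
This bound uses a single scale. The example showing that it is nearly tight is multiclass classification, where the dimension stays bounded as $\gamma\to0$.

What is the best regret that can be guaranteed from the whole profile $\gamma\mapsto\MS_\gamma(\Hc)$? We answer this question up to universal constants. Our contributions are as follows.

\begin{itemize}
\item[(1)] We show that the minimax regret is $O\big(\int_0^1\min\{T,\sqrt{T\,\MS_\gamma(\Hc)/\gamma}\}\,d\gamma\big)$. For every profile we construct a problem that attains this bound at all horizons (Theorem~\ref{thm:main}). The upper bound holds for every loss with values in $[0,1]$.
\item[(2)] We convert any realizable learner with $M$ expected mistakes into an agnostic learner with regret $O(\sqrt{ML^\star}+M)$, where $L^\star$ is the loss of the best hypothesis (Theorem~\ref{thm:small}).
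\item[(3)] In the realizable setting, we show that the single-scale bound $\inf_\gamma\{\gamma T+\MS_\gamma(\Hc)\}$, capped at $T$, is optimal for every profile (Theorem~\ref{thm:real}). In particular, the stronger multi-scale bound stated by \citet[Theorem 5]{rst24} is false.
\item[(4)] As applications, we determine the minimax regret of every hypothesis class, up to a universal constant, in online multilabel ranking and online interval learning (Corollary~\ref{cor:helly}).
\end{itemize}

The upper bounds in (1) and (2) use one chaining algorithm. It nests second-order multiplicative updates, and it needs only experts that are not much \emph{worse} than the comparator. For (1), we build these experts from coarse to fine scales, letting the expert at one scale decide which rounds the next one should learn from. For (2), we run the given learner on a random subsequence of the stream. The lower bounds in (1) and (3) come from a product construction in which all scales are played in the same rounds.

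\subsection{Related Works}

Combinatorial characterizations of online learnability are due to \citet{lit88} and \citet{bps09} for binary classification, and to \citet{dsbs15} and \citet{hmrst23} for multiclass classification. The last of these introduced the one-sided expert covers behind \eqref{eq:old}. \citet{rst25} extended the Measure Shattering dimension to all bounded losses, under the name sequential minimax dimension, and proved a bound of the form \eqref{eq:old} for it. \citet{pmb26} prove a bound of order $\sqrt{dT\log T}$ for set-valued hypotheses under a different notion of regret, and \citet{sflt26} study a weaker form of feedback. For binary classes, \citet{fhmm23} proved that the optimal small-loss regret is $\Theta(\sqrt{dL^\star}+d)$. Theorem~\ref{thm:small} extends their upper bound to arbitrary label spaces and set systems.

Several of our tools are borrowed. Fractional covers were introduced by \citet{alon21}, and \citet{bdr21} used them to obtain a Dudley bound without logarithms for regression with the absolute loss. The multiplicative update is the Prod algorithm of \citet{cms07}, centered at a baseline as in \citet{ekmw08}. Chaining was made algorithmic by \citet{gg15} and \citet{cggg17}, who use covers in the supremum norm. Our use of a negative quadratic term is in the spirit of the offset complexities of \citet{rs14}. Running a realizable learner on a random subsequence appears in \citet{rst24b}.

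\subsection{Relation to Optimal Multiclass Regret}

The closest recent result is the $O(\sqrt{dT})$ multiclass bound of \citet{ab26}. They introduced one-sided fractional covers and chained them in the dual game, where they also control the rounds on which an expert beats the comparator. Our Definition~\ref{def:cover} is an exponentially weighted variant of their covers, and their regret bound follows from Theorem~\ref{thm:main} when all feedback sets are singletons.

Their setting has one dimension and no scale parameter. With many scales, the first issue is to identify the correct integral, which turns out not to be Dudley's. The second is that sampling update rounds uniformly gives a cover of cost about $\MS_\gamma\ln(1/\gamma)$ at scale $\gamma$, which would leave a logarithm inside the integral. Our coarse-to-fine sampling avoids this loss. Our learner is also explicit and uses no minimax theorem.

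\section{Preliminaries}

\subsection{Notation}

Let $\X$ be an instance space, $(\Y,\sigma(\Y))$ a measurable label space, and $\Pi(\Y)$ the set of probability measures on it. The class $\Hc\subseteq\Y^\X$ is nonempty. Feedback comes from a nonempty set $\Sc$, and the loss $\ell:\Y\times\Sc\to[0,1]$ is measurable in its first argument. We put $\ell(\mu,S)=\int\ell(y,S)\,d\mu(y)$. \emph{Set-valued feedback} is the case $\Sc\subseteq\sigma(\Y)$ and $\ell(y,S)=\ind\{y\notin S\}$. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Online Learning}

A \emph{learner} is a map $\A:(\X\times\Sc)^\star\times\X\to\Pi(\Y)$. On a stream $(x_1,S_1),(x_2,S_2),\dots$ it produces measures $\mu_1,\mu_2,\dots$ and samples its prediction in round $t$ from $\mu_t$. By its \emph{loss} in round $t$ we mean the expected loss $\ell(\mu_t,S_t)$. This number is known once $S_t$ is revealed, so one learner can simulate another and observe its losses. Learners may depend on the horizon $T$.

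\begin{definition}[Minimax Regret and Mistakes]
The minimax regret is
\[
\Rs(T,\Hc)=\inf_\A\ \sup_{(x_1,S_1),\dots,(x_T,S_T)}\Big(\sum_{t=1}^T\ell(\mu_t,S_t)-\inf_{h\in\Hc}\sum_{t=1}^T\ell(h(x_t),S_t)\Big).
\]
Under set-valued feedback, a stream is realizable if some $h\in\Hc$ has $h(x_t)\in S_t$ for all $t$. We let $\Ms(T,\Hc)$ be the infimum over learners of the worst-case total loss on realizable streams of length at most $T$.
\end{definition}

\section{Combinatorial Dimensions}\label{sec:dim}

A tree of depth $d$ consists of node labels $\mathcal T_t:\Pi(\Y)^{t-1}\to\X$ and edge labels $f_t:\Pi(\Y)^t\to\Sc$ for $t\in[d]$.

\begin{definition}[Measure Shattering dimension \citep{rst24,rst25}]
Let $\gamma\in(0,1]$. A nonempty class $V\subseteq\Y^\X$ $\gamma$-shatters a tree of depth $d$ if for each path $\mu\in\Pi(\Y)^d$ there is an $h\in V$ with
\[
\ell\big(\mu_t,f_t(\mu_{\le t})\big)\ \ge\ \ell\big(h(\mathcal T_t(\mu_{<t})),f_t(\mu_{\le t})\big)+\gamma\qquad\text{for all }t\in[d].
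\]
We let $\MS_\gamma(V)$ be the supremum of the depths of such trees, and we set $\MS_\gamma(\emptyset)=-1$.
\end{definition}

For general losses this is the sequential minimax dimension; we use one symbol for both. It is non-increasing in $\gamma$. Under set-valued feedback, the condition says that the edge set contains the label of $h$ and has $\mu_t$-measure at most $1-\gamma$. Following a learner's measures down a shattered tree then gives a realizable stream on which the learner has loss at least $\gamma$ in every round. So if some learner has at most $d$ such rounds on every realizable stream, then $\MS_\gamma(\Hc)\le d$.

A \emph{profile} is a non-increasing function $D:(0,1]\to\{0,1,2,\dots\}\cup\{\infty\}$. It is \emph{finite} if it never takes the value $\infty$. Our results are stated in terms of
\[
\Phi_T(D)=\min\Big\{T,\ \inf_{\gamma\in(0,1]}\{\gamma T+D(\gamma)\}\Big\},\qquad
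\Psi_T(D)=\int_0^1\min\Big\{T,\sqrt{\frac{T\,D(\gamma)}{\gamma}}\Big\}\,d\gamma .
\]
Because the integrand is non-increasing, we also have
\begin{equation}\label{eq:inf}
\Psi_T(D)=\inf_{\gamma\in(0,1]}\Big\{\gamma T+\sqrt T\int_\gamma^1\sqrt{\frac{D(\eta)}{\eta}}\,d\eta\Big\}\ \le\ \inf_{\gamma\in(0,1]}\Big\{\gamma T+2\sqrt{D(\gamma)\,T}\Big\}.
\end{equation}
Throughout, let $\gamma_i=2^{-i}$ and $\psi_i(n)=\min\{\gamma_iT,\sqrt{\gamma_iTn}\}$. The integrand is at most $\psi_i(D(\gamma_i))/\gamma_i$ on $[\gamma_i,\gamma_{i-1}]$, and at least this value on $[\gamma_{i+1},\gamma_i]$. Hence
\begin{equation}\label{eq:dyadic}
\frac12\sum_{i\ge1}\psi_i(D(\gamma_i))\ \le\ \Psi_T(D)\ \le\ \sum_{i\ge1}\psi_i(D(\gamma_i)).
\end{equation}

\section{Realizable Setting}

\subsection{A Counterexample to the Multi-scale Bound}

\citet[Theorem 5]{rst24} state that, for a universal constant $C$,
\begin{equation}\label{eq:false}
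\Ms(T,\Hc)\le C\inf_{\gamma\in(0,1]}\Big\{\gamma T+\int_\gamma^1\MS_\eta(\Hc)\,d\eta\Big\}.
\end{equation}
This would be a natural starting point for a multi-scale agnostic bound, but it does not hold.

\begin{example}
Let $\Y=[k]$, let $\Sc$ consist of the complements of singletons, and let $\Hc$ be the constant functions. The uniform measure has loss $1/k$ on every set, so $\MS_\gamma(\Hc)=0$ for $\gamma>1/k$. Predicting a label that has never been excluded makes at most $k-1$ mistakes on a realizable stream, so $\MS_\gamma(\Hc)\le k-1$ for all $\gamma$. The right side of \eqref{eq:false} is therefore at most $C$.

Now let the adversary exclude an independent uniform label in each round until $k-1$ distinct labels have been excluded, and repeat its last set afterwards. The stream is realizable. The random phase has expected length $\sum_{m=2}^kk/m$, and any learner has expected loss $1/k$ in each of its rounds. Thus $\lim_{T\to\infty}\Ms(T,\Hc)\ge\sum_{m=2}^k1/m$, which exceeds $C$ for large $k$.
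\end{example}

The gap in the proof of \eqref{eq:false} is in its Measure Selection Procedure. That procedure returns the finest scale if it finds no two consecutive measures that are far apart on \emph{every} set. Case II(b) of the analysis then assumes that consecutive measures are close on \emph{every} set, which does not follow. The qualitative characterizations of \citet{rst24} and the bound \eqref{eq:old} need only their fixed-scale learner and are unaffected.

\subsection{Optimal Mistake Bounds}

In fact, the fixed-scale learner cannot be improved for any profile.

\begin{theorem}[Optimal Realizable Rate]\label{thm:real}
Under set-valued feedback, if $\MS_\gamma(\Hc)\le D(\gamma)$ for all $\gamma$, then $\Ms(T,\Hc)\le\Phi_T(D)$. Conversely, for every finite profile $D$ there is a problem with set-valued feedback such that $\MS_\gamma(\Hc)\le D(\gamma)$ for all $\gamma$ and $\Ms(T,\Hc)\ge\Phi_T(D)/10$ for all $T\ge1$.
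\end{theorem}

The upper bound is Lemma 12 of \citet{rst24}, and we recall its short proof in Appendix~\ref{app:soa}. The lower bound is proved in Appendix~\ref{app:lower}. For $D(\gamma)=\lfloor\gamma^{-p}\rfloor$ with $0<p<1$, it gives $\Omega(T^{p/(p+1)})$ mistakes where \eqref{eq:false} would give $O(1)$.

\section{Agnostic Setting}

\subsection{Optimal Regret}

In the agnostic setting, combining scales does help. The following is our main theorem.

\begin{theorem}[Optimal Agnostic Rate]\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] For every loss with values in $[0,1]$, every class $\Hc$ and every $T\ge1$,
\[
\Rs(T,\Hc)\ \le\ 2000\int_0^1\min\Big\{T,\sqrt{\frac{T\,\MS_\gamma(\Hc)}{\gamma}}\Big\}\,d\gamma .
\]
\item[(ii)] For every finite profile $D$ there is a problem with set-valued feedback such that $\MS_\gamma(\Hc)\le D(\gamma)$ for all $\gamma$ and $\Rs(T,\Hc)\ge\Psi_T(D)/35$ for all $T\ge1$.
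\end{itemize}
\end{theorem}

So the largest minimax regret among problems with profile at most $D$ is $\Theta(\Psi_T(D))$. We have not optimized the constants. By \eqref{eq:inf}, part (i) implies \eqref{eq:old} with the logarithm removed, up to a constant factor. For $D(\gamma)=\lfloor\gamma^{-p}\rfloor$ the gain is polynomial in $T$, as the following table shows (constants depend on $p$).
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}
 & $0<p<1$ & $p=1$ & $p>1$\\\hline
Previous upper bound \eqref{eq:old} & \multicolumn{3}{c}{$T^{\frac{p+1}{p+2}}(\ln T)^{\frac1{p+2}}$}\\
Optimal rate (Theorem~\ref{thm:main}) & $\sqrt T$ & $\sqrt T\ln T$ & $T^{\frac p{p+1}}$
\end{tabular}
\end{center}

\noindent\textbf{Remark.} By analogy with regression, one might expect the Dudley bound $\inf_\gamma\{\gamma T+\sqrt T\int_\gamma^1\sqrt{\MS_\eta(\Hc)}\,d\eta\}$. It would give $O(\sqrt T)$ for all $p<2$, so part (ii) rules it out. The reason is that a loss of size $\gamma$ can be the probability of a rare mistake, whose standard deviation is about $\sqrt\gamma$ and not $\gamma$.

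\medskip
\noindent\textbf{Remark.} Part (ii) concerns the hardest problem with a given profile, and individual problems can be easier. \citet[Example 8]{rst24} give a problem with a nonzero profile and bounded regret. Together with part (ii), this shows that no monotone function of the profile gives the order of the regret of every problem.

\subsection{Covers and Chaining}\label{sec:chain}

We now state the two lemmas behind part (i). Fix a stream of length at most $T$ and a comparator $h\in\Hc$, and let $u_t=\ell(h(x_t),S_t)$. For a learner $E$ with losses $e_t$, define
\[
P_\gamma(E)=\sum_t(e_t-u_t-\gamma)_+,\qquad B(E)=\sum_t(u_t-e_t)_+,\qquad \rho(E)=2P_0(E)-B(E).
\]
The score $\rho$ charges $E$ for being worse than $h$ and credits it for being better. We have $\sum_t(e_t-u_t)=P_0(E)-B(E)$ and $\|e-u\|^2\le P_0(E)+B(E)$. Therefore
\begin{equation}\label{eq:score}
\sum_t(e_t-u_t)+\tfrac13\|e-u\|^2\ \le\ \tfrac23\,\rho(E).
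\end{equation}
A learner with a small score may be far from $h$, but then it outperforms $h$ by enough to pay for the distance. A \emph{prior} is a finitely supported distribution over learners, chosen without knowledge of the stream or of $h$.

\begin{definition}[Cover]\label{def:cover}
Let $\lambda>0$ and $K\ge0$. A prior $\pi$ $(\lambda,K)$-covers a given stream and comparator if $\E_{E\sim\pi}\exp(-\lambda\rho(E))\ge\exp(-K)$.
\end{definition}

Let $\eta_j=16^{-j}/9$ and $\lambda_j=96\eta_j^2$ for $j\ge0$. Given priors $\pi_1,\dots,\pi_N$, we define a learner $\Cc_j[G]$ for each $0\le j\le N$ and each baseline learner $G$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Chained Prod.} Let $\Cc_0[G]=G$. For $j\ge1$, the learner $\Cc_j[G]$ simulates $G$ and the learners $\Cc_{j-1}[E]$ for $E$ in the support of $\pi_j$. It starts with weights $W(E)=\pi_j(E)$, and in round $t$ it does the following.
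\begin{enumerate}
\item Let $\nu_t$ be the average of the measures of the learners $\Cc_{j-1}[E]$, with weights proportional to $W(E)$. Let $\mu^G_t$ be the measure of $G$.
\item Play $(1-9\eta_j)\nu_t+9\eta_j\mu_t^G$ and receive $S_t$.
\item Multiply each $W(E)$ by $1+\eta_j(g_t-c^E_t)$, where $g_t$ and $c_t^E$ are the losses of $G$ and $\Cc_{j-1}[E]$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[Chaining]\label{lem:chain}
Fix a stream and a comparator, and suppose that $\pi_j$ $(\lambda_j,K_j)$-covers them for each $j\in[N]$. Then for every learner $G$, the losses $c_t$ of $\Cc_N[G]$ satisfy
\[
\sum_t(c_t-u_t)\ \le\ 6\eta_N\,\rho(G)+\sum_{j=1}^N\frac{K_j}{\eta_j}.
\]
\end{lemma}

For $a>0$ let $\varphi(d,a)=d\ln(1+a/d)$, with $\varphi(0,a)=0$ and $\varphi(\infty,a)=a$.

\begin{lemma}[Multi-scale Cover]\label{lem:cover}
Let $d_i=\MS_{\gamma_i}(\Hc)$ for $i\ge1$, and suppose that some $d_i$ is nonzero. For each $\lambda\in(0,1/20]$ there is a prior that $(\lambda,K)$-covers every stream of length at most $T$ and every comparator, where
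\[
K=27\sum_{i\ge1}\varphi(d_i,\lambda\gamma_iT).
\]
\end{lemma}

Theorem~\ref{thm:main}(i) follows by inserting these covers into Lemma~\ref{lem:chain} and exchanging the two sums. The proofs are in Appendix~\ref{app:upper}, and part (ii) is proved in Appendix~\ref{app:lower}.

\subsection{Small-loss Bounds}

Covers can also be built directly from a realizable learner. This gives a guarantee that adapts to the problem and to the stream.

\begin{theorem}[Realizable-to-Agnostic Conversion]\label{thm:small}
There is a universal constant $C$ with the following property. Under set-valued feedback, suppose that some learner has total loss at most $M>0$ on every realizable stream of length at most $T$. Then there is a learner whose total loss on every stream of length $T$ is at most
\[
L^\star+C\big(\sqrt{ML^\star}+M\big),\qquad\text{where } L^\star=\min_{h\in\Hc}\sum_{t=1}^T\ind\{h(x_t)\notin S_t\}.
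\]
The learner does not need to know $L^\star$. In particular, $\Rs(T,\Hc)\le 2C\sqrt{T\,\Ms(T,\Hc)}$.
\end{theorem}

The proof is in Appendix~\ref{app:small}. For a multiclass problem with Littlestone dimension $d\ge1$ and any label space, we can take $M=d$. The regret is then $O(\sqrt{dL^\star}+d)$, which sharpens the $O(\sqrt{dT})$ bound of \citet{ab26}.

\section{Applications}

We use three results of \citet{rst24} about their Set Littlestone dimension $\SL(\Hc)$ and its binary version $\SL_2(\Hc)$. The latter is the largest depth of a complete binary tree whose sibling edges carry disjoint sets from $\Sc$ and whose paths are all realizable.
\begin{itemize}
\item[(a)] $\MS_\gamma(\Hc)\le\SL(\Hc)$ for all $\gamma$, and some learner makes at most $\SL(\Hc)$ mistakes on every realizable stream (their Theorems 2 and 4).
\item[(b)] If $\Sc$ has Helly number $2$, then $\SL(\Hc)=\SL_2(\Hc)$ (their Theorem 2).
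\item[(c)] If $T$ is an odd multiple of $\SL_2(\Hc)\ge1$, then $\Rs(T,\Hc)\ge\sqrt{\SL_2(\Hc)\,T/8}$ (their Theorem 7).
\end{itemize}
By (a) and Theorem~\ref{thm:main}, every problem with set-valued feedback satisfies
\begin{equation}\label{eq:sl}
\Rs(T,\Hc)\le4000\sqrt{\SL(\Hc)\,T}.
\end{equation}

\subsection{Online Multilabel Ranking and Interval Learning}

In multilabel ranking, $\Y$ is the set of permutations of a finite set of items. A feedback set consists of the permutations that place a given subset of relevant items first. In interval learning, $\Y$ is a compact interval and the feedback sets are its closed subintervals of positive length. Both set systems have Helly number $2$, and the known bounds on their regret differ by a factor of $\sqrt{\ln T}$ \citep{rst24}.

\begin{corollary}[Helly Number Two]\label{cor:helly}
If $\Sc$ has Helly number $2$ and $1\le\SL_2(\Hc)\le T$, then
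\[
\sqrt{\SL_2(\Hc)\,T/24}\ \le\ \Rs(T,\Hc)\ \le\ 4000\sqrt{\SL_2(\Hc)\,T}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from (b) and \eqref{eq:sl}. For the lower bound, apply (c) to the largest odd multiple $T'\le T$ of $\SL_2(\Hc)$, which satisfies $T'\ge T/3$. On a stream of length $T'$ with positive regret, a best hypothesis is correct on some example. Repeating that example until round $T$ does not decrease the regret.
\end{proof}

\subsection{Online Multilabel Classification}

Here $\Y=\{0,1\}^k$ and $\Sc$ consists of the Hamming balls of a fixed radius. The bound \eqref{eq:sl} removes the factor $\sqrt{\ln T}$ from the upper bound of \citet{rst24}. For $\SL(\Hc)\ge1$, (a) and Theorem~\ref{thm:small} improve it further to $O(\sqrt{\SL(\Hc)L^\star}+\SL(\Hc))$. The constants depend on neither $k$ nor the radius. We do not have a matching lower bound for every class in this setting.

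\appendix

\section{The Fixed-scale Learner}\label{app:soa}

The next lemma is the step behind the randomized Standard Optimal Algorithms of \citet{rst24,rst25}. We state it with a threshold set by the learner's own loss, so that the comparator's loss never has to be guessed.

\begin{lemma}[Dimension Drop]
Let $0\le\MS_\gamma(V)<\infty$ and $x\in\X$. For $\mu\in\Pi(\Y)$ and $S\in\Sc$, put
\[
V(x,\mu,S)=\{h\in V:\ \ell(h(x),S)\le\ell(\mu,S)-\gamma\}.
\]
There is a measure $\mu=\mu_\gamma(V,x)$ such that $\MS_\gamma(V(x,\mu,S))\le\MS_\gamma(V)-1$ for every $S\in\Sc$.
\end{lemma}

\begin{proof}
Let $k=\MS_\gamma(V)$. If the claim fails, then for every $\mu$ there is an $S_\mu$ such that $V(x,\mu,S_\mu)$ is nonempty and $\gamma$-shatters a tree of depth $k$. Take a root labeled $x$, label its edge $\mu$ by $S_\mu$, and attach that tree below this edge. The result has depth $k+1$ and is $\gamma$-shattered by $V$, a contradiction.
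\end{proof}

Suppose $\MS_\gamma(\Hc)<\infty$. A \emph{$\gamma$-learner} maintains a class $V$, initially $\Hc$. It plays $\mu_t=\mu_\gamma(V,x_t)$, or a fixed measure if $V$ is empty. After seeing $S_t$ it may \emph{update}, which replaces $V$ by $V(x_t,\mu_t,S_t)$. Different update rules give different $\gamma$-learners.

Given a comparator $h$, call round $t$ \emph{bad} if the learner's loss is at least $u_t+\gamma$, and \emph{good} otherwise. An update in a bad round keeps $h$ in $V$ and lowers $\MS_\gamma(V)$. This gives two facts.
\begin{itemize}
\item[(F1)] If all updates occur in bad rounds, then there are at most $\MS_\gamma(\Hc)$ updates.
\item[(F2)] If $\MS_\gamma(\Hc)=0$, then the $\gamma$-learner $G$ that never updates has no bad round, so $P_\gamma(G)=0$.
\end{itemize}
On a realizable stream we may take $u_t=0$ for all $t$. By (F1), the $\gamma$-learner that updates whenever its loss is at least $\gamma$ then has total loss at most $\gamma T+\MS_\gamma(\Hc)$. This is the upper bound in Theorem~\ref{thm:real}.

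\section{Agnostic Upper Bound}\label{app:upper}

We use the following elementary inequalities.
\begin{align}
z-z^2\le\ln(1+z)&\le z-z^2/4 &&\text{for }|z|\le1/2,\label{eq:log}\\
(1+2z)\exp(-z)&\ge1 &&\text{for }0\le z\le1,\label{eq:up}\\
(1-z)\exp(2z)&\ge1 &&\text{for }0\le z\le1/2.\label{eq:down}
\end{align}

\subsection{Chaining}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $R_j=\sum_{i=1}^jK_i/\eta_i\ge0$. We show by induction on $j$ that, for every learner $G$, the losses $c_t$ of $\Cc_j[G]$ satisfy
\begin{equation}\label{eq:ind}
\sum_t(c_t-u_t)+\frac{\eta_j}8\|c-u\|^2\ \le\ 6\eta_j\,\rho(G)+R_j .
\end{equation}
For $j=0$ this follows from \eqref{eq:score}, since $\eta_0=1/9$.

Let $j\ge1$, $\eta=\eta_j$ and $b_t=\ell(\nu_t,S_t)$. The loss is linear in the measure, so the total weight is multiplied by $1+\eta(g_t-b_t)$ in round $t$. Hence
\[
\prod_t\big(1+\eta(g_t-b_t)\big)=\E_{E\sim\pi_j}\prod_t\big(1+\eta(g_t-c_t^E)\big).
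\]
Apply the upper bound in \eqref{eq:log} on the left and the lower bound on the right, and multiply both sides by $\exp(-\eta\sum_t(g_t-u_t))$. This gives
\begin{equation}\label{eq:prod}
\exp\Big(-\eta\sum_t(b_t-u_t)-\frac{\eta^2}4\|b-g\|^2\Big)\ \ge\ \E_{E\sim\pi_j}\exp\Big(-\eta\sum_t(c^E_t-u_t)-\eta^2\|c^E-g\|^2\Big).
\end{equation}
We have $\|c^E-g\|^2\le2\|c^E-u\|^2+2\|g-u\|^2$ and $2\eta=\eta_{j-1}/8$. The induction hypothesis for $\Cc_{j-1}[E]$ therefore gives
\[
\sum_t(c_t^E-u_t)+\eta\|c^E-g\|^2\ \le\ 6\eta_{j-1}\rho(E)+R_{j-1}+2\eta\|g-u\|^2 .
\]
Since $6\eta\,\eta_{j-1}=\lambda_j$, the cover property shows that the right side of \eqref{eq:prod} is at least $\exp(-K_j-\eta R_{j-1}-2\eta^2\|g-u\|^2)$. Taking logarithms, we get
\begin{equation}\label{eq:b}
\sum_t(b_t-u_t)+\frac\eta4\|b-g\|^2\ \le\ R_j+2\eta\|g-u\|^2 .
\end{equation}
Now $c=(1-9\eta)b+9\eta g$ with $0\le9\eta\le1$. Thus $c-u=(1-9\eta)(b-g)+(g-u)$, and $\|c-u\|^2\le2(1-9\eta)\|b-g\|^2+2\|g-u\|^2$. The left side of \eqref{eq:ind} is therefore at most
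\[
(1-9\eta)\Big[\sum_t(b_t-u_t)+\frac\eta4\|b-g\|^2\Big]+9\eta\sum_t(g_t-u_t)+\frac\eta4\|g-u\|^2 .
\]
By \eqref{eq:b}, whose right side is nonnegative, this is at most
\[
R_j+9\eta\Big[\sum_t(g_t-u_t)+\frac14\|g-u\|^2\Big]\ \le\ R_j+6\eta\,\rho(G),
\]
where the last step uses \eqref{eq:score}. This proves \eqref{eq:ind}, and the case $j=N$ gives the lemma.
\end{proof}

\subsection{Refining One Scale}

The next lemma turns a learner that is accurate at scale $2\gamma$ into a random learner that is accurate at scale $\gamma$. The new learner is more likely to update in rounds where it does worse than the old one.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\gamma\in(0,1/2]$, $d=\MS_\gamma(\Hc)<\infty$, $q\in(0,1/4]$ and $\theta\in(0,1/2]$. For every learner $G$ there is a prior $\pi$ such that, for every stream of length at most $T$ and every comparator,
\[
\E_{E\sim\pi}\exp\big(-\theta P_\gamma(E)\big)\ \ge\ \Big(1+\frac{2\theta}q\Big)^{-d}\exp\big(-\theta P_{2\gamma}(G)-2qB(G)-6q\gamma T\big).
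\]
\end{lemma}

\begin{proof}
Draw $U_1,\dots,U_T$ independently and uniformly from $[0,1]$. Let $E$ be the following $\gamma$-learner. After round $t\le T$, it uses its own loss $e_t$ and the loss $g_t$ of $G$ to compute
\[
w_t=\gamma\big\lceil(e_t-g_t)_+/\gamma\big\rceil+\gamma ,
\]
and it updates exactly when $U_t<qw_t$. Note that
\[
(e_t-g_t)_++\gamma\ \le\ w_t\ \le\ (e_t-g_t)_++2\gamma\ \le\ 2,
\]
so $qw_t\le1/2$ and $\theta w_t\le1$. The possible values of $w_t$ lie in a fixed finite set. Hence only finitely many learners arise, and the law $\pi$ of $E$ is a prior.

Fix the stream and the comparator. Let $W_{\rm bad}$ and $W_{\rm good}$ be the sums of $w_t$ over the bad and the good rounds of $E$. In a bad round,
\[
e_t-u_t-\gamma=(e_t-g_t+\gamma)+(g_t-u_t-2\gamma)\le w_t+(g_t-u_t-2\gamma)_+ .
\]
In a good round $e_t<u_t+\gamma$, so $w_t\le(u_t-g_t)_++3\gamma$. Summing these bounds gives
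\begin{equation}\label{eq:weights}
P_\gamma(E)\le W_{\rm bad}+P_{2\gamma}(G),\qquad W_{\rm good}\le B(G)+3\gamma T .
\end{equation}
Let $\xi_t\in\{0,1\}$ indicate an update in round $t$, let $\kappa=1+2\theta/q$, and define
\[
Z_t=\begin{cases}\kappa^{\xi_t}\exp(-\theta w_t)&\text{if round $t$ is bad},\\ (1-\xi_t)\exp(2qw_t)&\text{if round $t$ is good}.\end{cases}
\]
Both $w_t$ and the type of round $t$ are determined by $U_1,\dots,U_{t-1}$. Given these variables, the mean of $Z_t$ is $(1+2\theta w_t)\exp(-\theta w_t)$ in a bad round and $(1-qw_t)\exp(2qw_t)$ in a good round. Both are at least $1$, by \eqref{eq:up} and \eqref{eq:down}. Hence $\E\prod_tZ_t\ge1$.

If $\prod_tZ_t\ne0$, then all updates occur in bad rounds, so (F1) gives $\sum_t\xi_t\le d$. By \eqref{eq:weights}, we therefore always have
\begin{align*}
\prod_tZ_t&\le\kappa^d\exp(-\theta W_{\rm bad}+2qW_{\rm good})\\
&\le\kappa^d\exp\big(-\theta P_\gamma(E)+\theta P_{2\gamma}(G)+2qB(G)+6q\gamma T\big).
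\end{align*}
Taking expectations completes the proof.
\end{proof}

\subsection{Multi-scale Covers}

Refinement is expensive when $B(G)$ is large. In that case $G$ already has a nonpositive score, so we can keep $G$ instead.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $d_0=0$, and let
\[
I=\max\{i\ge0:d_i=0\},\qquad J=\max\{i\ge0:d_i\le\lambda\gamma_iT\}.
\]
The sequence $(d_i)$ is non-decreasing and not identically zero, so $I\le J<\infty$. For $I<i\le J$ let $q_i=d_i/(\gamma_iT)>0$. These numbers at least double with each step in $i$, and the last is at most $\lambda$. So each is at most $1/4$ and their sum is at most $2\lambda$. For $I\le i\le J$ define
\[
\theta_i=2\lambda+4\sum_{k=i+1}^Jq_k\le10\lambda\le\frac12,\qquad
C_i=2\lambda\gamma_JT+\sum_{k=i+1}^Jd_k\Big(15+\ln\Big(1+\frac{20\lambda}{q_k}\Big)\Big).
\]
By downward induction on $i$, we construct for every learner $G$ a prior $\pi_i[G]$ such that, for every stream of length at most $T$ and every comparator,
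\begin{equation}\label{eq:back}
\E_{E\sim\pi_i[G]}\exp(-\lambda\rho(E))\ \ge\ \exp\big(-\theta_iP_{\gamma_i}(G)-C_i\big).
\end{equation}
For $i=J$, take the point mass at $G$ and use $\rho(G)\le2P_0(G)\le2P_{\gamma_J}(G)+2\gamma_JT$.

Let $I<i\le J$, and define $\pi_{i-1}[G]$ as follows. With probability $1/2$, output $G$. Otherwise, draw $G'$ from the prior that Lemma~\ref{lem:refine} gives for $G$ with parameters $(\gamma_i,q_i,\theta_i)$, and output a draw from $\pi_i[G']$. Fix a stream and a comparator.

\textbf{Case I:} $\rho(G)\le0$. The first branch alone contributes at least $1/2$ to the expectation. This proves \eqref{eq:back} for $i-1$, because $C_{i-1}\ge15d_i\ge15$.

\textbf{Case II:} $\rho(G)>0$. Then $B(G)\le2P_0(G)\le2P_{\gamma_{i-1}}(G)+4\gamma_iT$. By the induction hypothesis and Lemma~\ref{lem:refine}, the second branch contributes at least
\[
\frac12\exp(-C_i)\Big(1+\frac{20\lambda}{q_i}\Big)^{-d_i}\exp\big(-(\theta_i+4q_i)P_{\gamma_{i-1}}(G)-14q_i\gamma_iT\big).
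\]
Since $\theta_i+4q_i=\theta_{i-1}$, $q_i\gamma_iT=d_i$ and $\ln2\le d_i$, this again proves \eqref{eq:back} for $i-1$.

Now choose a learner $G$ with $P_{\gamma_I}(G)=0$ for all streams and comparators. If $I=0$ any learner works, and if $I\ge1$ we use (F2). Then $\pi_I[G]$ $(\lambda,C_I)$-covers every stream of length at most $T$ and every comparator, and it remains to bound $C_I$.

For $I<k\le J$, the number $z=\lambda/q_k=\lambda\gamma_kT/d_k$ is at least $1$. Thus $15+\ln(1+20z)\le18+\ln(1+z)\le27\ln(1+z)$, so the $k$th summand of $C_I$ is at most $27\varphi(d_k,\lambda\gamma_kT)$. Next, $a=\lambda\gamma_{J+1}T$ is smaller than $d_{J+1}$, so $\varphi(d_{J+1},a)\ge a\ln2$. Hence $2\lambda\gamma_JT=4a\le27\varphi(d_{J+1},a)$. Adding these bounds gives $C_I\le K$.
\end{proof}

\subsection{Proof of (i) in Theorem~\ref{thm:main}}

\begin{lemma}[Summing over Learning Rates]\label{lem:sum}
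For $a>0$ and $d\in[0,\infty]$, we have $\sum_{j\ge1}\varphi(d,\lambda_ja)/\eta_j\le37\min\{a,\sqrt{ad}\}$.
\end{lemma}

\begin{proof}
Since $\varphi(d,b)\le b$, the sum is at most $96a\sum_{j\ge1}\eta_j=96a/135\le a$. For the other bound we may assume $0<d<\infty$. With $z_j=\eta_j\sqrt{96a/d}$, the $j$th term equals $\sqrt{96ad}\,\ln(1+z_j^2)/z_j$. We have $\ln(1+z^2)/z\le\min\{z,2/\sqrt z\}$, because $\ln(1+z^2)\le z^2$ and $\ln(1+z^2)\le2\ln(1+z)\le2\sqrt z$. The $z_j$ form a geometric sequence with ratio $1/16$. Splitting the sum according to whether $z_j\le1$ bounds it by $\sqrt{96ad}\,(16/15+8/3)\le37\sqrt{ad}$.
\end{proof}

Let $d_i=\MS_{\gamma_i}(\Hc)$. If all $d_i$ vanish, then (F2) gives $\Rs(T,\Hc)\le\gamma_iT$ for every $i$, so $\Rs(T,\Hc)\le0$. Otherwise, note that $\lambda_j\le1/216$ for $j\ge1$, and let $\pi_j$ be the prior of Lemma~\ref{lem:cover} for $\lambda=\lambda_j$. Any learner $G$ has $\rho(G)\le2T$. By Lemmas~\ref{lem:chain} and~\ref{lem:sum}, the regret of $\Cc_N[G]$ on any stream and against any $h\in\Hc$ is at most
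\[
12\eta_NT+27\sum_{i\ge1}\sum_{j=1}^N\frac{\varphi(d_i,\lambda_j\gamma_iT)}{\eta_j}\ \le\ 12\eta_NT+999\sum_{i\ge1}\psi_i(d_i).
\]
Letting $N\to\infty$ and applying \eqref{eq:dyadic} completes the proof.\qed

\section{Small-loss Upper Bound}\label{app:small}

In this section the feedback is set-valued, so $u_t\in\{0,1\}$. Let $\A$ be a learner with total loss at most $M>0$ on realizable streams of length at most $T$.

\begin{lemma}[Covers from a Realizable Learner]\label{lem:realcover}
For $\lambda\in(0,1/2]$ and $L>0$, there is a prior that $\big(\lambda,\,17M+2\varphi(M,\lambda L)\big)$-covers every stream of length at most $T$ and every comparator with $\sum_tu_t\le L$.
\end{lemma}

\begin{proof}
Let $s=16+2\ln(1+\lambda L/M)$ and $r=4\lambda\exp(-s/2)$. The random learner $E$ keeps a list of examples, initially empty, and plays the measure that $\A$ outputs on this list and $x_t$. After observing its loss $e_t$, it appends $(x_t,S_t)$ to the list with probability
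\[
q_t=\begin{cases}\lambda/4&\text{if }e_t\le1/2,\\ r&\text{if }e_t>1/2.\end{cases}
\]
Both values are at most $1/2$. As in Lemma~\ref{lem:refine}, we implement these choices with uniform variables drawn in advance, which gives a finitely supported prior. Let $\xi_t$ indicate that example $t$ is appended, and define
\[
Z_t=\begin{cases}\exp(-2\lambda e_t+s\,e_t\xi_t)&\text{if }u_t=0,\\ (1-\xi_t)\exp\big(\lambda(1-e_t)+2r\big)&\text{if }u_t=1.\end{cases}
\]

Suppose $u_t=0$. We claim that $q_t(\exp(se_t)-1)\ge4\lambda e_t$. If $e_t\le1/2$, this follows from $\exp(se_t)-1\ge16e_t$. If $e_t>1/2$, convexity gives $(\exp(se_t)-1)/e_t\ge2(\exp(s/2)-1)\ge\exp(s/2)$, which suffices. The mean of $Z_t$ given the past is therefore at least $(1+4\lambda e_t)\exp(-2\lambda e_t)\ge1$, by \eqref{eq:up}.

Suppose $u_t=1$. For both values of $q_t$ we have $2q_t\le\lambda(1-e_t)+2r$, so the conditional mean of $Z_t$ is at least $1$ by \eqref{eq:down}. We conclude that $\E\prod_tZ_t\ge1$.

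If $\prod_tZ_t\neq0$, then the final list is realizable by the comparator. The total loss of $\A$ on this list is $\sum_te_t\xi_t$, which is thus at most $M$. Also $\rho(E)=2\sum_{t:u_t=0}e_t-\sum_{t:u_t=1}(1-e_t)$. Hence we always have
\[
\prod_tZ_t\le\exp\big(-\lambda\rho(E)+sM+2rL\big).
\]
Finally, $sM=16M+2\varphi(M,\lambda L)$ and $2rL=8\exp(-8)\lambda L/(1+\lambda L/M)\le M$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
First fix $L\ge M$, and consider a stream of length at most $T$ with a comparator of loss at most $L$.

Let $\pi$ be the prior of Lemma~\ref{lem:realcover} for $\lambda=1/2$. Let $G$ be the exponential weights learner, which averages the learners $E$ with weights proportional to $\pi(E)\exp(-\frac12\sum_{\tau<t}e_\tau)$. Put $\alpha=1-\exp(-1/2)>0.39$. Since $\exp(-z/2)\le1-\alpha z$ on $[0,1]$, the total weight is multiplied by at most $\exp(-\alpha g_t)$ in round $t$. Using $\sum_te_t\le L+\rho(E)$, we get
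\[
\alpha\sum_tg_t\ \le\ -\ln\E_{E\sim\pi}\exp\Big(-\frac12\sum_te_t\Big)\ \le\ \frac L2+17M+2\varphi(M,L/2)\ \le\ 18.5\,L .
\]
Thus $\rho(G)\le2\sum_tg_t\le96L$.

Let $\pi_j$ be the prior of Lemma~\ref{lem:realcover} for $\lambda=\lambda_j$. Let $N\ge0$ be the least integer with $\eta_N\le\frac19\sqrt{M/L}$, so that $\eta_N\ge\frac1{144}\sqrt{M/L}$. By Lemmas~\ref{lem:chain} and~\ref{lem:sum}, the regret of $\Cc_N[G]$ against the comparator is at most
\begin{equation}\label{eq:known}
576\,\eta_NL+\frac{16}{15}\cdot\frac{17M}{\eta_N}+74\sqrt{ML}\ \le\ 3000\sqrt{ML}.
\end{equation}

We remove the knowledge of $L$ by the doubling trick. In epoch $k=0,1,\dots$, run a fresh copy of this learner with $L=4^kM$. End the epoch after the first round in which the smallest loss of a hypothesis on the epoch's examples exceeds $4^kM$. In that round the smallest loss rises by exactly $1$ and the learner loses at most $1$, so the regret within the epoch does not rise. By \eqref{eq:known}, the regret within epoch $k$ is at most $3000\cdot2^kM$.

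The smallest losses of the epochs sum to at most $L^\star$. So if $m$ is the last epoch, the total regret is at most $6000\cdot2^mM$. Either $m=0$, or $L^\star>4^{m-1}M$ and hence $2^mM\le2\sqrt{ML^\star}$. This proves the first claim with $C=12000$. For the second, let $M$ decrease to $\Ms(T,\Hc)$ and use $L^\star\le T$ and $\Ms(T,\Hc)\le T$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{The Construction}

Fix a finite profile $D$. Put $d_0=0$, and for $i\ge1$ let $d_i=D(\gamma_i)$, $n_i=d_i-d_{i-1}\ge0$ and $k_i=2^{i+1}$. Note that $\sum_{i>j}1/k_i=\gamma_{j+1}$ for $j\ge0$. Let $\X=\N^\N$, and let $\Y=\prod_{i\ge1}[k_i]$ with the product $\sigma$-algebra. The feedback sets are
\[
S(a)=\{y\in\Y:\ y_i\ne a_i\text{ for all }i\},\qquad a\in\Y .
\]
Each $S(a)$ is measurable and determines $a$. A hypothesis is specified by sets $F_i\subset\N$ with $|F_i|\le n_i$, one for each $i$. It outputs $h(x)_i=2$ if $x_i\in F_i$ and $h(x)_i=1$ otherwise. Let $\Hc$ be the class of all these hypotheses.

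\begin{lemma}[Profile of the Construction]
$\MS_\gamma(\Hc)\le D(\gamma)$ for all $\gamma\in(0,1]$.
\end{lemma}

\begin{proof}
Choose $j\ge0$ with $\gamma_{j+1}<\gamma\le\gamma_j$, so that $d_j\le D(\gamma)$. Consider a learner that keeps sets $\hat F_1,\dots,\hat F_j$, initially empty. For $i\le j$ it predicts $y_i=2$ if $x_i\in\hat F_i$ and $y_i=1$ otherwise. For $i>j$ it draws $y_i$ independently and uniformly. On feedback $S(a)$, it adds $x_i$ to $\hat F_i$ for each $i\le j$ with $a_i=1$.

Suppose the stream is realizable by a hypothesis $h$ with sets $F_i$. Then $a_i=1$ forces $x_i\in F_i$, so $\hat F_i\subseteq F_i$ at all times. The probability that $y_i=a_i$ for some $i>j$ is at most $\gamma_{j+1}<\gamma$. So in a round with loss at least $\gamma$, we have $y_i=a_i$ for some $i\le j$. The common value is not $2$, since $y_i=2$ implies $h(x)_i=2$. It is therefore $1$, and $\hat F_i$ gains a new element. There are at most $\sum_{i\le j}n_i=d_j$ such rounds. By the observation in Section~\ref{sec:dim}, $\MS_\gamma(\Hc)\le d_j$.
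\end{proof}

Both lower bounds use a random stream $(x_t,S(a_t))_{t\le T}$. We fix $N\in\N$ and set $a_{t,i}=3$ for all $i>N$, so that no hypothesis errs in those coordinates. The random stream then has finite support, and no measurability assumption on the learner is needed. At the end we let $N\to\infty$.

\subsection{Proof of (ii) in Theorem~\ref{thm:main}}

Let $x_{t,i}=1+(t\bmod n_i)$ if $n_i\ge1$, and $x_{t,i}=1$ otherwise. For $i\le N$, draw all $a_{t,i}$ independently and uniformly from $[k_i]$. In each round, any learner is correct with probability at most
\[
\beta=\prod_{i\le N}(1-1/k_i),\qquad\text{and}\qquad\beta\ge1-\sum_{i\ge1}1/k_i=\tfrac12 .
\]

We choose a comparator $\hat h$ in hindsight. For $i\le N$ and $v\in[n_i]$, call $\{t:x_{t,i}=v\}$ a \emph{block} of coordinate $i$. Let $N_1$ and $N_2$ count the rounds of the block with $a_{t,i}=1$ and $a_{t,i}=2$. Put $v$ in $F_i$ exactly when $N_1>N_2$. Then $\hat h(x_t)_i=a_{t,i}$ in exactly $\min\{N_1,N_2\}$ rounds of the block. For $i>N$ let $F_i=\emptyset$.

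Let $\delta_{t,i}=1/k_i-\Pr[\hat h(x_t)_i=a_{t,i}]$, which is $0$ if $n_i=0$. The rounds of a block are exchangeable. So if $t$ lies in a block of size $m$, then
\[
\delta_{t,i}=\frac1m\,\E\Big[\frac{N_1+N_2}2-\min\{N_1,N_2\}\Big]=\frac{\E|N_1-N_2|}{2m}\ge0 .
\]
The set $F_i$ depends only on coordinate $i$ of the feedback, and the coordinates are independent. Hence
\[
\Pr[\hat h(x_t)\in S(a_t)]=\prod_{i\le N}\Big(1-\frac1{k_i}+\delta_{t,i}\Big)\ \ge\ \beta\Big(1+\sum_{i\le N}\delta_{t,i}\Big).
\]
The expected regret of any learner is therefore at least $\frac12\sum_{i\le N}\sum_t\delta_{t,i}$.

Consider a block of size $m\ge1$. The variable $Z=N_1-N_2$ is a sum of $m$ independent symmetric $\{-1,0,1\}$-valued variables, each with second moment $2/k_i=\gamma_i$. Thus $\E Z^2=m\gamma_i$ and $\E Z^4\le m\gamma_i+3(m\gamma_i)^2$. By H\"older's inequality,
\[
\E|Z|\ \ge\ \frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ \ge\ \frac{m\gamma_i}{\sqrt{1+3m\gamma_i}} .
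\]
Since $m\le T/n_i+1$ and $\gamma_i\le1/2$, we have $1+3m\gamma_i\le5.5\max\{1,\gamma_iT/n_i\}$. When $n_i\ge1$ the block sizes sum to $T$, so
\[
\sum_t\delta_{t,i}\ \ge\ \frac{\gamma_iT}{2\sqrt{5.5\max\{1,\gamma_iT/n_i\}}}\ \ge\ \frac{\psi_i(n_i)}5 .
\]
As $\psi_i(0)=0$, letting $N\to\infty$ gives $\Rs(T,\Hc)\ge\frac1{10}\sum_{i\ge1}\psi_i(n_i)$.

It remains to pass from $n_i$ to $d_i$. Each $\psi_i$ is concave and vanishes at $0$, so it is subadditive. Also $\psi_i(n)\le2^{-(i-l)/2}\psi_l(n)$ for $l\le i$. By \eqref{eq:dyadic},
\[
\Psi_T(D)\ \le\ \sum_{i\ge1}\psi_i(d_i)\ \le\ \sum_{l\ge1}\psi_l(n_l)\sum_{i\ge l}2^{-(i-l)/2}\ \le\ 3.5\sum_{l\ge1}\psi_l(n_l).
\]
Hence $\Rs(T,\Hc)\ge\Psi_T(D)/35$.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:real}}

Let $x_{t,i}=t$ for all $i$. Call a coordinate $i\le N$ \emph{active} in round $t$ if $a_{\tau,i}=1$ for fewer than $n_i$ rounds $\tau<t$. Draw $a_{t,i}$ independently and uniformly for the active coordinates, and set $a_{t,i}=3$ for the others. The sets $F_i=\{t\le T:a_{t,i}=1\}$ satisfy $|F_i|\le n_i$, and the corresponding hypothesis is correct in every round. So the stream is realizable.

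Let $p_t\le1/2$ be the sum of $1/k_i$ over the coordinates active in round $t$. Given the past, the expected loss of any learner in round $t$ is at least
\[
1-\prod_{i\text{ active}}(1-1/k_i)\ \ge\ 1-\exp(-p_t)\ \ge\ \tfrac34\,p_t .
\]
Moreover, $\E\sum_tp_t=\sum_{i\le N}\E|F_i|$, and $|F_i|$ has the law of $\min\{n_i,X_i\}$ with $X_i\sim\mathrm{Bin}(T,1/k_i)$. For $n_i\ge1$ we have $\min\{n_i,X_i\}\ge n_i(1-(1-1/n_i)^{X_i})$, where $0^0=1$. Therefore
\[
\E|F_i|\ \ge\ n_i\Big(1-\exp\Big(-\frac{T}{k_in_i}\Big)\Big)\ \ge\ 0.63\,\min\{n_i,\gamma_iT/2\}.
\]
Letting $N\to\infty$ gives $\Ms(T,\Hc)\ge\frac15\sum_{i\ge1}\min\{n_i,\gamma_iT\}$.

If $n_i\le\gamma_iT$ for all $i$, this sum equals $\sup_id_i\ge\Phi_T(D)$. Otherwise, let $l$ be the first index with $n_l>\gamma_lT$. The sum is then at least $d_{l-1}+\gamma_lT\ge\frac12(d_{l-1}+\gamma_{l-1}T)\ge\frac12\Phi_T(D)$. In both cases $\Ms(T,\Hc)\ge\Phi_T(D)/10$.\qed

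\end{document}
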